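# One-Bit Matrix Completion from Exact Signs and with Nasty Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit matrix completion is well understood when random noise is added before the signs are taken. This work determines the optimal rates when no noise is added. For an $n\times n$ matrix of rank $r$ with Gaussian factors and $k$ observed signs per row, the optimal error in predicting an unseen sign is $\Theta(r/k)$. The optimal error in recovering the directions of the factors is $\Theta(r/k+\sqrt{r/n})$. Both rates are attained in polynomial time, with absolute constants, whenever $k\gtrsim r+\log^2 n$ and $n\gtrsim r\log^2 n$. For $k\ge r^{3/2}$, nasty noise of rate $\eta$ adds $\sqrt\eta$ to the second rate, up to a factor $\sqrt{\log(1/\eta)}$.

## 1 Preliminaries

A learner sees the signs of some entries of $GG'^{\top}$, where $G,G'\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. The signs depend only on the directions $u_i$ and $v_j$ of the rows of $G$ and $G'$, which are independent and uniform on $S^{r-1}$. Let $U$ and $V$ have these directions as rows, and put
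$$Z=\sqrt r\,UV^\top,\qquad Y=\operatorname{sign}(Z).$$
Each position belongs to the observed set $E$ independently with probability $p=k/n$.

The constants in $C$, $c$ and $\lesssim$ are absolute. All theorems assume, for a large enough $C_0$, that
$$r\ge2,\qquad C_0(r+\log^2n)\le k\le n,\qquad n\ge C_0\,r\log^2 n. \tag{1}$$
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product is $\circ$, the indicator matrix of $E$ is $1_E$, and $P^\perp$ is the complement of a projector $P$. We write $[A]_r$ for the rank-$r$ truncated SVD of $A$, with a fixed rule for ties. "With high probability" means with probability $1-O(n^{-3})$.

### 1.1 The noiseless model

**Definition 1.1 (Prediction risk).** Choose $(i,j)$ uniformly and remove it from $E$ if it is present. The prediction risk is the probability that the learner mispredicts $Y_{ij}$ from the remaining observations.

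**Definition 1.2 (Embedding risk).** Let $\Gamma$ be $\sqrt r$ times the Gram matrix of $u_1,\dots,u_n,v_1,\dots,v_n$. It determines these vectors up to a common orthogonal map, and $Z$ is one of its blocks. The embedding risk of an estimate $\hat\Gamma$ is $(\mathbb E\|\hat\Gamma-\Gamma\|_F^2)^{1/2}/(2n)$.

Davenport, Plan, van den Berg and Wootters [3] observed that completion from exact signs is ill-posed in the worst case. They and later authors [4, 5, 6] assume random noise or dither. Their error bounds are no better than $\sqrt{r/k}$ and degenerate as the noise vanishes.

For exact signs, the counting bound of Srebro, Alon and Jaakkola [7] shows that any consistent rank-$r$ matrix predicts with error $O((r/k)\log(k/r))$. Finding such a matrix is NP-hard in the worst case [8]. In the closely related setting of random geometric graphs, spectral methods have square-root rates [9, 10], and [11] shows when recovery is impossible. To our knowledge, two questions have remained open. Can the fast prediction rate be reached efficiently for random factors? How accurately do exact signs determine the factors?

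The fast rate is suggested by the dimension count used for contrastive learning by Zhao [1], following Alon et al. [2]. Euclidean embeddings of $N$ points in $\mathbb R^d$ produce so few sign patterns that their VC-dimension is $O(Nd)$. This order is already reached when the reference points are frozen and each anchor acts as a linear classifier.

Our prediction algorithm resembles this frozen construction. We freeze a rough estimate of each factor in turn and add the two resulting linear classes. The sum has dimension $O(nr)$, and its approximation error is the *square* of the error of the rough estimates. Counting arguments give the matching lower bound and control the adversary.

### 1.2 Completion with nasty noise

We use the label-flipping form of the nasty adversary [12, 1].

**Definition 1.3 (Nasty noise).** For $0\le\eta\le1$, an adversary of rate $\eta$ sees $U$, $V$, $E$ and the learning algorithm, and flips at most $\eta kn$ observed signs. The learner receives the corrupted signs $\tilde Y$ on $E$.

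### 1.3 Spectral basics

Besides symmetrization and the contraction principle [16], we use the following standard facts.

- **(T1)** [13] If an $N\times r$ matrix has independent rows uniform on $\sqrt rS^{r-1}$, then with probability $1-2e^{-x}$ its singular values are within $C(\sqrt r+\sqrt x)$ of $\sqrt N$.
- **(T2)** [14] Let $y_1,\dots,y_n$ be i.i.d. in a separable Hilbert space, with $|y_i|\le M$ and $\|\mathbb E\,y_i\otimes y_i\|\le1$. Then $\|\sum_i y_i\otimes y_i\|\le1.1n$ with probability $1-4n^2e^{-cn/M^2}$.
- **(T3)** [15] If $\Sigma$ is a matrix of independent uniform signs, then $\mathbb E\|\Sigma\circ1_E\|\lesssim\sqrt{k+\log n}$.
- **(T4)** [16] A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $C\sqrt x$ with probability at most $e^{-x}$.
- **(T5)** [17] Let $\Lambda$ be a supremum of sums of independent centered terms bounded by $M$, each sum having variance at most $w^2$. Then $\Lambda\le2\mathbb E\Lambda+C(w\sqrt x+Mx)$ with probability $1-e^{-x}$.
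- **(T6)** [13] Over a class of VC-dimension $d$, the largest deviation of the empirical measure of $n$ i.i.d. points from their law has $L^2$ norm $O(\sqrt{d/n})$.

An entry $z$ of $Z$ satisfies $\mathbb Ez^2=1$, $\mathbb Ez^4\le3$ and $\Pr[|z|\le s]\lesssim s$. In particular $\gamma=\mathbb E|z|$ lies in $[1/2,1]$. Write
$$Y=L+R,\qquad L=\gamma Z,\qquad R_{ij}=g(u_i,v_j),$$
where $g(u,v)=\operatorname{sign}\langle u,v\rangle-\gamma\sqrt r\langle u,v\rangle$.

By the Funk–Hecke formula [18], the kernel $\operatorname{sign}\langle u,v\rangle$ vanishes on spherical harmonics of even degree. On odd degrees its eigenvalues satisfy $\lambda_1=\gamma/\sqrt r$ and $\lambda_{l+2}=-\frac{l}{l+r}\lambda_l$. Hence $g$ annihilates linear functions and has operator norm $\gamma/((r+1)\sqrt r)$. Also $\mathbb Eg^2\le1$.

Let $\sigma$ be the $r$-th singular value of $L$. Let $P_U,P_V$ project onto the column spaces of $U,V$. Let $\mathcal P$ project onto $\mathcal T=\{P_UA+BP_V\}$, a space of dimension at most $2nr$.

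**Lemma 1.4.** Suppose $n\ge Cr\log n$ and $k\ge C(r+\log n)$. With high probability:

- (a) The singular values of $\sqrt{r/n}\,U$ and $\sqrt{r/n}\,V$ lie in $[0.99,1.01]$. In particular $\sigma\ge0.98\gamma n/\sqrt r$.
- (b) $\|R\|\le0.4\sigma$ and $\|R\|\lesssim nr^{-3/2}+\sqrt{n\log n}$.
- (c) $\sum_{(i,j)\in E}H_{ij}^2\lesssim p\|H\|_F^2$ for every $H\in\mathcal T$.

Moreover, there is a function $\Xi\ge\sqrt{r/n}$ of $(U,V)$ with $\mathbb E\Xi^2\lesssim r/n$ such that, whenever (a) holds:

- (d) $\|\mathcal PR\|_F\le n\Xi$.
- (e) For all $i$, $\alpha\in\mathbb R^r$ and $s\ge0$, the fraction of $j$ with $|Z_{ij}|\le\sqrt r|\langle\alpha,v_j\rangle|+s$ is $O(|\alpha|+s+\Xi)$. The same holds with rows and columns exchanged.
- (f) The orthonormal polar factor $O_U$ of $U$ satisfies $\|U-\sqrt{n/r}\,O_U\|_F\le\sqrt n\,\Xi$, and likewise for $V$.

*Proof.* Part (a) is (T1).

For (b), let $\lambda$ be the larger of $\gamma/((r+1)\sqrt r)$ and $C_1\sqrt{\log n/n}$, with $C_1$ large. Apply (T2) to the functions $g(\cdot,v_j)/\lambda$ in $L^2(S^{r-1})$. The Gram matrix of the $g(\cdot,v_j)$ then has norm at most $1.1n\lambda^2$. Given $V$, this Gram matrix is the second moment matrix of the i.i.d. rows of $R$. These rows have length at most $3\sqrt n$ when $V$ satisfies (a). A second use of (T2) gives $\|R\|\le1.1n\lambda$. Both bounds follow, since $\lambda\le\gamma/(3\sqrt r)$.

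For (c), with high probability every row and column of $E$ has at most $2k$ entries. Conditioning on $E$ and using (T1) and (a), we get for all $i$ and $\alpha$
$$\sum_{j:(i,j)\in E}\langle\alpha,v_j\rangle^2\lesssim (k/r)|\alpha|^2\lesssim p|V\alpha|^2 .$$
Apply this to the rows of $HP_V$, and its transpose to the columns of $HP_V^\perp=P_UHP_V^\perp$.

For (d), row $i$ of $RV$ is a sum of $n$ vectors that are independent and centered given $u_i$. Hence $\mathbb E\|RV\|_F^2\le n^2$. Under (a) we have $\|RP_V\|_F^2\lesssim(r/n)\|RV\|_F^2$. The term $P_UR$ is symmetric.

For (e), the sets in question are Boolean combinations of four halfspaces, so their class has VC-dimension $O(r)$. Such a set lies in
$$\{v:\sqrt r|\langle u_i,v\rangle|\le2s\}\ \cup\ \{v:\langle u_i+2\alpha,v\rangle\langle u_i-2\alpha,v\rangle\le0\},$$
which has measure $O(s+|\alpha|)$. Now use (T6).

For (f), the square of the left side is at most $\frac nr\|\frac rnU^\top U-\mathrm{Id}\|_F^2$, whose mean is at most $r$.

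Take $\Xi$ to be $\sqrt{r/n}$ plus the normalized error terms from (d), (e) and (f). ∎

**Lemma 1.5 (Truncation).** Let $A=L+F+W$ with $\|W\|\le\sigma/2$. Then
$$\|[A]_r-L\|_F\le4\|\mathcal P(A-L)\|_F+4\|F\|_F .$$

*Proof.* Put $D=[A]_r-L$ and $W'=P_U^\perp WP_V^\perp$. Since $\|2W'\|\le\sigma$, the matrix $L$ is a best rank-$r$ approximation of $L+2W'$. Thus $\|2W'-D\|_F\ge\|2W'\|_F$, which gives $4\langle W',D\rangle\le\|D\|_F^2$. Optimality of $[A]_r$ then gives
$$\|D\|_F^2\le2\langle A-L,D\rangle\le2\big(\|\mathcal P(A-L)\|_F+\|F\|_F\big)\|D\|_F+\tfrac12\|D\|_F^2 .$$
Rearranging proves the lemma. ∎

## 2 Lower Bound

### 2.1 Lower bound in the noiseless case

The first bound follows from counting cells, as for a single halfspace [20, 21].

**Theorem 2.1 (Lower bound for prediction).** Every learner has prediction risk $\Omega(r/k)$.

*Proof.* Let $(i,j)$ be the withheld position. Reveal $V$ and every row of $U$ except $u_i$. The observed columns of row $i$ define hyperplanes, and the conditional law of $u_i$ is uniform on one cell of their arrangement. Let $u'$ be a conditionally independent copy of $u_i$.

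With probability at least $1/2$ there are at most $2k$ hyperplanes. They form at most $2(2ek/(r-1))^{r-1}$ cells [19]. A cap of angle $\theta\le\pi/2$ has measure at most $\theta^{r-1}/2$. Each cell contributes at most this measure to the probability that $\angle(u_i,u')\le\theta$. For $\theta=(r-1)/(4ek)$ the contributions total at most $1/2$. Therefore
$$\Pr[\angle(u_i,u')>\theta]\ge1/4 .\tag{2}$$

The vector $v_j$ is independent of $(u_i,u')$, so it separates them with probability $\mathbb E\angle(u_i,u')/\pi$. When it does, the prediction is wrong for one of the two. Both have the same joint law with the data, so the risk is at least $\theta/(8\pi)$. ∎

**Theorem 2.2 (Lower bound for embedding).** Every learner has embedding risk $\Omega(r/k+\sqrt{r/n})$.

*Proof.* **The term $r/k$.** We may assume $p\le1/2$, since otherwise the second term dominates. Condition on $(i,j)\notin E$ and use the pair $u_i,u'$ above. The mean squared error at $Z_{ij}$ is at least
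$$\tfrac14\mathbb E\,r\langle u_i-u',v_j\rangle^2=\tfrac14\mathbb E|u_i-u'|^2,$$
which is $\Omega(r^2/k^2)$ by (2).

**The term $\sqrt{r/n}$.** We integrate by parts as in the van Trees inequality [22]. Let $x=\langle u_1,u_2\rangle$ and let $\psi$ be an estimate of $x$, which we may take in $[-1,1]$.

For symmetric $K$, the flow $(G,G')\mapsto(Ge^{sK},G'e^{-sK})$ preserves Lebesgue measure and $GG'^\top$. It therefore preserves $\psi$. Write $\partial_K$ for the derivative along the flow at $s=0$, and put $\phi_K=u_1^\top Ku_2$ and $B=G^\top G-G'^\top G'$. Changing variables and differentiating the Gaussian density gives
$$\mathbb E[\phi_K\,\partial_Kx+(x-\psi)\,\partial_K\phi_K]=\mathbb E[(x-\psi)\,\phi_K\operatorname{tr}(KB)].$$
With $q_K=u_1^\top Ku_1+u_2^\top Ku_2$, we have
$$\partial_Kx=2\phi_K-xq_K,\qquad\partial_K\phi_K=2u_1^\top K^2u_2-\phi_Kq_K .$$

Sum over an orthonormal basis of the symmetric matrices. We have $\sum\phi_K^2=(1+x^2)/2$, $\sum\phi_Kq_K=2x$ and $\sum K^2=\frac{r+1}2\mathrm{Id}$. Hence
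$$\mathbb E(1-x^2)=\mathbb E\big[(x-\psi)\big(u_1^\top Bu_2-(r-1)x\big)\big].$$

The left side is $1-1/r\ge1/2$. Let $G_1,G_2$ be the first two rows of $G$. The second factor on the right equals $(|G_1|^2+|G_2|^2-r-1)x$ plus a sum of $2n-2$ terms. Given $G_1,G_2$, these terms are independent and centered, with variance at most $2$. So this factor has $L^2$ norm $O(\sqrt r+\sqrt n)$.

By Cauchy–Schwarz, $r\,\mathbb E(x-\psi)^2\gtrsim r/n$. The same holds for every pair of rows of $U$. ∎

### 2.2 Lower bound in the nasty noise case

**Theorem 2.3.** Against nasty noise of rate $\eta$, every learner has embedding risk $\Omega(r/k+\sqrt{r/n}+\sqrt\eta)$.

*Proof.* By Theorem 2.2 it suffices to prove the last term when $\eta n\ge2$. By Markov's inequality, with probability at least $1/2$ the first $\lfloor\eta n/2\rfloor$ rows contain at most $\eta kn$ observations. In that case the adversary sets all of them to $+1$. This event depends only on $E$. On it, the data are independent of the vectors $u_i$ of those rows, so each $Z_{ij}$ in those rows has conditional variance $1$. ∎

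## 3 Upper Bound

### 3.1 Upper bound in the noiseless case

Let $N=\lfloor n/2\rfloor$. Nine blocks $I\times J$ with $|I|=|J|=N$ cover the matrix. The learner treats each block as follows.

1. Choose sets $I',J'$ of size $N$, disjoint from $I,J$ respectively.
2. Let $P$ project onto the top $r$ left singular vectors of the $I\times J'$ block of $1_E\circ Y$. Let $P'$ project onto the top $r$ right singular vectors of its $I'\times J$ block.
3. Over the linear space $\hat{\mathcal T}=\{PA+BP'\}$, minimize
$$\sum_{e\in E\cap(I\times J)}(1-Y_eM_e)_++n^{-3}\|M\|_F^2 ,\tag{3}$$
and predict $\operatorname{sign}(M)$ on $I\times J$.

Each block takes two SVDs and one convex quadratic program. Linearizing around a first estimate is also used for debiasing in real-valued matrix completion [24]. The last step of the proof is the leave-one-out argument for support vector machines [23].

**Theorem 3.1 (Upper bound for prediction).** This learner has prediction risk $O(r/k)$.

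*Proof.* Put $t=r/k$ and fix a block.

**The rough estimates.** Use the notation of Section 1.3 for the block $I\times J'$, and put $W=(1_E/p-1)\circ Y$. By symmetrization, (T3) and (T4), with high probability $\|W\|\lesssim N/\sqrt k$, so $\|W\|\le0.1\sigma$. Given $U,V$, the entries of $W$ are independent and centered, with variance at most $1/p$. Hence $\mathbb E\|\mathcal PW\|_F^2\le2Nr/p\lesssim N^2t$.

Let $X=[L+R+W]_r$. Lemmas 1.4 and 1.5 show that, with high probability,
$$\|P^\perp L\|_F\le\|X-L\|_F\lesssim\|\mathcal PW\|_F+N\Xi .$$
By Lemma 1.4(a), $\|P^\perp L\|_F\gtrsim\sqrt N\|P^\perp U_I\|_F$. On the exceptional event we use $\|P^\perp U_I\|_F^2\le N$. Together with the symmetric argument for $P'$, this gives
$$\mathbb E\|P^\perp U_I\|_F^2\lesssim Nt,\qquad\mathbb E\|P'^\perp V_J\|_F^2\lesssim Nt .\tag{4}$$

**A good matrix in $\hat{\mathcal T}$.** Now let $Z$ denote the $I\times J$ block. Put
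$$Q=P^\perp ZP'^\perp,\qquad M^*=(Z-Q)/t .$$
Then $M^*\in\hat{\mathcal T}$ and $\|M^*\|_F\le\|Z\|_F/t$.

Fix $(i,j)$ and write $u=u_i$, $v=v_j$ and $z=Z_{ij}$. Let $f$ be row $i$ of $P^\perp U_I$, and let $f'$ be row $j$ of $P'^\perp V_J$. Then $Q_{ij}=\sqrt r\langle f,f'\rangle$.

The pairs $(u,f)$ and $(v,f')$ depend on disjoint sets of vectors and observations, so they are independent. Applying one orthogonal map to all rows of $U_I$ and $V_{J'}$ preserves their law and leaves $P$ unchanged. Thus the law of $(u,f)$ is orthogonally invariant. We may therefore write $f=\alpha u+\beta\xi$, where $(u,\xi)$ is a uniform orthonormal pair independent of $(\alpha,\beta)$. Similarly $f'=\alpha'v+\beta'\xi'$. It follows that
$$|Q_{ij}|\le\omega(|z|+\Lambda),$$
where
$$\omega=|f||f'|,\qquad\Lambda=\sqrt r\big(|\langle u,\xi'\rangle|+|\langle\xi,v\rangle|+|\langle\xi,\xi'\rangle|\big).$$
Here $\omega$ is independent of $(z,\Lambda)$, and $\mathbb E[\Lambda^4\mid u,v]\le C$.

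Condition on $\omega$. If $\omega>1/4$, then $\mathbb E|Q_{ij}|\lesssim\omega\le4\omega^2$. If $\omega\le1/4$, then
$$\mathbb E\big(|Q_{ij}|-|z|/2\big)_+\le\mathbb E\big[\omega\Lambda\,1\{\omega\Lambda>|z|/4\}\big]\lesssim\omega\,\mathbb E\min\{1,(\omega/|z|)^3\}\lesssim\omega^2,$$
where the last step uses $\Pr[|z|\le s]\lesssim s$. The same estimate gives $\mathbb E(t-|z|/2)_+\lesssim t^2$. Removing the conditioning,
$$\mathbb E(1-Y_{ij}M^*_{ij})_+\le\frac1t\mathbb E(t+|Q_{ij}|-|z|)_+\lesssim t+\frac{\mathbb E|f|^2\,\mathbb E|f'|^2}t .$$

By (4), the average of this bound over $(i,j)$ is $O(t)$. The set $E\cap(I\times J)$ is independent of $(Y,M^*)$. So the minimum value $\mathrm{OPT}$ of (3) satisfies
$$\mathbb E\,\mathrm{OPT}\lesssim pN^2t+n^{-3}N^2/t^2\lesssim nr .\tag{5}$$

**Leaving one entry out.** Let $M$ be the unique minimizer of (3). Let $A_e\in\hat{\mathcal T}$ represent the linear functional $M\mapsto Y_eM_e$. The optimality conditions are
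$$2n^{-3}M=\sum_e\mu_eA_e,\qquad0\le\mu_e\le1,$$
with $\mu_e=1$ if $Y_eM_e<1$ and $\mu_e=0$ if $Y_eM_e>1$.

Choose a vertex of this polytope of multipliers. It has at most $\dim\hat{\mathcal T}\le2Nr$ coordinates strictly between $0$ and $1$. Taking the inner product with $M$ gives
$$\sum_e\mu_e=\sum_e(1-Y_eM_e)_++2n^{-3}\|M\|_F^2\le2\,\mathrm{OPT}.$$
So at most $2\,\mathrm{OPT}+2Nr$ multipliers are nonzero.

If $\mu_e=0$, then $M$ still satisfies the optimality conditions after $e$ is removed, and $Y_eM_e\ge1$. Hence at most $2\,\mathrm{OPT}+2Nr$ observed entries are mispredicted when withheld. The prediction for a withheld entry $e$ is independent of whether $e\in E$. By (5), the average risk on the block is at most
$$\frac{2\,\mathbb E\,\mathrm{OPT}+2Nr}{pN^2}\lesssim\frac rk .$$
Summing over the nine blocks proves the theorem. ∎

### 3.2 Upper bound in the nasty noise case

Given a guess $S$ for the sign matrix, define
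$$\hat Y=S+p^{-1}1_E\circ(\tilde Y-S),\qquad\epsilon(S)=\|Y-S\|_F^2/n^2 .\tag{6}$$
For fixed $S$ and no corruption, $\hat Y$ is an unbiased estimate of $Y$ whose variance comes only from the wrong guesses. This is augmented inverse probability weighting [25]. Truncating $\hat Y$ and taking signs gives a better guess. The resulting square-root recursion resembles that of binary iterative hard thresholding [26].

The adversary can make $S$ depend on $E$. We handle this by counting the sign matrices that it can cause.

**Lemma 3.2 (One round).** Let $n\ge Cr\log^2n$, $k\ge C(r+\log n)$, $b\ge\log n$ and $a=\sqrt{b/p}$. Let $\mathcal S$ be a family of at most $e^b$ matrices with entries in $[-1,1]$, with $E$ independent of $(U,V,\mathcal S)$.

With high probability, the following holds for every $S\in\mathcal S$ and every $\tilde Y$ obtained by at most $b$ flips. With $X=[\hat Y]_r$ and $\rho=\|X-L\|_F/n$,
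$$\rho\lesssim\sqrt{\epsilon(S)\,r/k}+a/n+\Xi ,\tag{7}$$
$$\epsilon(\operatorname{sign}X)\lesssim\rho\,(1+a\sqrt r/n)+r/k+\Xi .\tag{8}$$

*Proof.* We use the conclusions of Lemma 1.4 throughout, and take expectations given $(U,V,\mathcal S)$. Write
$$\hat Y-Y=N_S+p^{-1}1_E\circ(\tilde Y-Y),\qquad N_S=(1_E/p-1)\circ(Y-S).$$

For $\|H\|_F\le1$, let $H'$ be $H$ with its entries clipped to $[-1/a,1/a]$, and let $H''=H-H'$. Then $|H''_e|\le aH_e^2/4$. Against $H'$, the flips contribute at most $2b/(pa)=2a$. Therefore
$$\langle\hat Y-Y,H\rangle\le\langle N_S,H'\rangle+3a+\frac4p\sum_{e\in E}|H''_e| .\tag{9}$$

Let $\mathcal K$ be a fixed subset of the unit Frobenius ball. The sum $\langle N_S,H'\rangle$ has variance at most $4/p$ and terms bounded by $2/(pa)$. Apply (T5) with $x=6b$, take a union bound over $\mathcal S$, and use symmetrization and contraction. With high probability, for all $S\in\mathcal S$,
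$$\sup_{H\in\mathcal K}\langle N_S,H'\rangle\lesssim a+\frac1p\,\mathbb E\sup_{H\in\mathcal K}\langle\Sigma\circ1_E\circ(Y-S),H\rangle ,\tag{10}$$
where $\Sigma$ has independent uniform signs. We make two choices of $\mathcal K$.

**The component in $\mathcal T$.** Let $\mathcal K$ be the unit ball of $\mathcal T$. By Lemma 1.4(a), each matrix with a single unit entry has projection onto $\mathcal T$ of squared norm $O(r/n)$. The last term of (10) is thus $O(n\sqrt{\epsilon(S)r/k})$. By Lemma 1.4(c), the last term of (9) is $O(a)$. Hence
$$\|\mathcal P(\hat Y-Y)\|_F\lesssim a+n\sqrt{\epsilon(S)\,r/k}.\tag{11}$$

**The whole error.** Let $\mathcal K=\{H:\|H\|_F\le1,\ \|H\|_*\le\nu\}$, where $\nu=a\sqrt k/n$. By (T3) and contraction, the last term of (10) is $O(\nu\sqrt k/p)=O(a)$.

Likewise, $\sup_{H\in\mathcal K}\sum_e(1_E-p)_e|H''_e|$ has mean $O(\nu\sqrt k)$. It is a convex $\nu$-Lipschitz function of $1_E$. By (T4) it is $O(\nu\sqrt k)=O(pa)$ with high probability. Since $\sum_e|H''_e|\le a/4$, the last term of (9) is again $O(a)$. By homogeneity, every $H$ satisfies
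$$\langle\hat Y-Y,H\rangle\lesssim a\|H\|_F+(n/\sqrt k)\|H\|_* .$$

The right side is the support function of the sum of a Frobenius ball and an operator norm ball. Therefore
$$\hat Y-Y=F+W,\qquad\|F\|_F\lesssim a,\qquad\|W\|\lesssim n/\sqrt k .$$
As $k\ge Cr$, we have $\|R+W\|\le\sigma/2$. Lemma 1.5, (11) and Lemma 1.4(d) prove (7).

**The new signs.** Put $D=X-L$. A sign can be wrong only where $|L_{ij}|\le|D_{ij}|$. Let $\hat P$ project onto the top $r$ right singular vectors of $\hat Y$, so that $X=\hat Y\hat P$. Put $\Theta=\hat PP_V^\perp$. Then
$$D=DP_V+P_UDP_V^\perp+P_U^\perp(R+W+F)\Theta .$$
Both $\hat P$ and $P_V$ have rank $r$, and $L\hat P^\perp=-D\hat P^\perp$. Hence
$$\|\Theta\|_F=\|P_V\hat P^\perp\|_F\le n\rho/\sigma\lesssim\rho\sqrt r,\qquad\|\Theta\|_*\lesssim\rho r .$$

By Lemma 1.4(b), we can write $R=R_1+R_2$ with $\|R_1\|\lesssim\sqrt{n\log n}$ and $\|R_2\|\lesssim nr^{-3/2}$. Let
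$$Q_1=P_U^\perp(R_1+W)\Theta,\qquad Q_2=P_U^\perp(R_2+F)\Theta,\qquad\tau=r/k+r\log n/n .$$
Then
$$\|Q_1\|_F\lesssim n\rho\sqrt\tau,\qquad\|Q_2\|_*\lesssim n\rho+a\rho\sqrt r .$$
Factor $Q_2=AB^\top$ with $\|A\|_F^2=\|B\|_F^2=\|Q_2\|_*$. In terms of the rows of $A$ and $B$, this gives $|(Q_2)_{ij}|\le|A_i|^2+|B_j|^2$. At a wrong sign, $|L_{ij}|/3$ is therefore at most one of
$$|(DP_V)_{ij}|+|A_i|^2,\qquad|(P_UDP_V^\perp)_{ij}|+|B_j|^2,\qquad|(Q_1)_{ij}| .$$

We have $(DP_V)_{ij}=\sqrt r\langle\alpha_i,v_j\rangle$ with $\sum_i|\alpha_i|^2\lesssim n\rho^2$. By Lemma 1.4(e), the first case covers a fraction $O(\rho+\|Q_2\|_*/n+\Xi)$ of the entries. The second case is symmetric.

For every $s>0$, Lemma 1.4(e) and Markov's inequality bound the fraction in the third case by $O(s+\Xi+\rho^2\tau/s^2)$. Take $s=\rho+\tau$. Since $r\log n/n\le\sqrt{r/n}\le\Xi$, this proves (8). ∎

The full algorithm uses $T=\lceil\log_2\log(k/r)\rceil$ rounds and does not need to know $\eta$. Put $w_s=2^{T-s+1}$ and $p_s=p/w_s$.

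1. Extract from $E$ independent random sets $E_1,\dots,E_T$ of densities $p_1,\dots,p_T$. To do so, keep each element of $E$ with probability $(1-\prod_s(1-p_s))/p\le1$. Then draw its memberships from the product law, conditioned on at least one membership.
2. Start with $S_0=0$. In round $s$, form (6) from $S_{s-1}$, $E_s$ and $p_s$. Set $X_s=[\hat Y]_r$ and $S_s=\operatorname{sign}X_s$.
3. Let $\hat U,\hat V$ be $\sqrt{n/r}$ times the matrices of the $r$ left and right singular vectors of $X_T$. Output $\sqrt r$ times the Gram matrix of their rows.

**Theorem 3.3 (Upper bound for embedding).** Let $h=\eta\log(2e/\eta)$, with $h=0$ when $\eta=0$. Against nasty noise of rate $\eta$, this learner has embedding risk
$$O\Big(\frac rk\big(1+\sqrt{hr}\big)+\sqrt{\frac rn}+\sqrt h\Big).$$

*Proof.* **Counting the adversary's options.** Let $\mathcal S_s$ consist of all values of $S_{s-1}$ that can result from at most $\eta kn$ flips in $E_1\cup\dots\cup E_{s-1}$. This family is determined by $U$, $V$ and the earlier sets, so $E_s$ is independent of $(U,V,\mathcal S_s)$. With high probability the earlier sets contain at most $2kn$ positions. In that case $\log|\mathcal S_s|\le hkn$.

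By (1),
$$np_s\ge \frac{k}{2\log(k/r)}\ge C(r+\log n).$$
So Lemma 3.2 applies in every round with $b=hkn+\log n$, which gives $a^2/n^2\le w_sh+1/n$.

**The recursion.** Put $t=r/k$, $\rho_s=\|X_s-L\|_F/n$ and
$$\Phi=t(1+\sqrt{hr})+\sqrt h+\Xi .$$
Outside an event of probability $O(Tn^{-3})$, the bounds (7) and (8) give, for all $s$,
$$\rho_s^2\lesssim w_s\,t\,\epsilon(S_{s-1})+w_s\Phi^2,\qquad t\,\epsilon(S_s)\lesssim\sqrt{w_s}\,\Phi\rho_s+w_s\Phi^2 .$$
Let $y_s=\max\{1,\rho_s/(w_s^2\Phi)\}$. Since $w_{s+1}=w_s/2$, these inequalities imply $y_{s+1}\le C\sqrt{y_s}$. Also $y_1\lesssim t^{-1/2}$, because $\epsilon(S_0)=1$. Therefore
$$y_T\le C^2y_1^{2^{1-T}}\lesssim1,$$
and so $\rho_T\lesssim\Phi$.

**The Gram matrix.** For an $n\times n$ matrix $\Pi$, define
$$\Gamma(\Pi)=\frac n{\sqrt r}\begin{pmatrix}\Pi\Pi^\top&\Pi\\ \Pi^\top&\Pi^\top\Pi\end{pmatrix}.$$
Take $\Pi=O_UO_V^\top$. By Lemma 1.4(a) and (f), $\|\Gamma-\Gamma(\Pi)\|_F\lesssim n\Xi$.

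The output is $\Gamma(\hat\Pi)$, where $\hat\Pi=\frac rn\hat U\hat V^\top$. By von Neumann's trace inequality, $\hat\Pi$ is a nearest rank-$r$ partial isometry to $\sqrt rX_T/(\gamma n)$. Hence
$$\|\hat\Pi-\Pi\|_F\le2\big\|\sqrt rX_T/(\gamma n)-\Pi\big\|_F\lesssim\sqrt r(\rho_T+\Xi).$$
Both $\Pi$ and $\hat\Pi$ have operator norm $1$, so $\|\Gamma(\hat\Pi)-\Gamma\|_F\lesssim n\Phi$.

On the exceptional event this norm is $O(n\sqrt r)$, which adds $O(rTn^{-3})$ to the squared risk. The theorem follows from $\mathbb E\Xi^2\lesssim r/n$. ∎

**Corollary 3.4.** Under (1), the optimal prediction risk from exact signs is $\Theta(r/k)$, and the optimal embedding risk is $\Theta(r/k+\sqrt{r/n})$. Both are attained in polynomial time. In particular, within this range, $\Theta(nr/\varepsilon)$ observed signs are necessary and sufficient for prediction risk $\varepsilon$.

With nasty noise, Theorems 2.3 and 3.3 match up to the factor $\sqrt{\log(2e/\eta)}$ in the noise term whenever $k\ge r^{3/2}$ or $h\le1/r$. We do not know whether that factor or that condition can be removed. The proofs use the rotation invariance of the factors, and they do not cover factors with unequal variances in different directions.
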